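# On the Many-Class Limit of Supervised and Self-Supervised Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

With $C$ classes, the self-supervised contrastive (CL) loss is within $O(1/C)$ of the negatives-only supervised contrastive (NSCL) loss. In experiments, the two objectives learn similar representations for a long time and then drift apart. The existing guarantee concerns a surrogate dynamics and deteriorates exponentially with training time. *How long does the alignment last, and what ends it?*

We answer this by solving the training dynamics as $C\to\infty$. We study gradient flow of the exact losses on unconstrained unit-norm embeddings, from random initialization. Our main theorem shows that the repulsion between classes is screened. For polynomially long times, each class follows an explicit isolated flow, up to error $C^{-1/2+o(1)}$. The labels of NSCL enter this flow only as a self-attention force of strength $1/C$.

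Consequently, the CKA and RSA between CL and NSCL converge to an explicit function of $t/C$. The two runs separate at time $\Theta(C)$, when NSCL starts to collapse its classes, whereas supervised contrastive learning separates from CL in constant time. If augmentations connect each class with spectral gap $\gamma$, alignment persists for all polynomial times exactly when $\gamma C\to\infty$.

## 1 Introduction

Contrastive learning trains an encoder to bring views of the same input together and to push other inputs apart (Chen et al., 2020). It uses no labels, yet its features often resemble supervised ones. Luthra, Yang and Galanti (2025) proposed an explanation. Deleting same-class samples from the denominator gives a supervised loss, NSCL, and changes the objective by only $O(1/C)$.

Luthra, Mishra and Galanti (2025) then asked whether the two training runs also stay close. They bounded the drift of a surrogate in which the entries of the similarity matrix are free variables. Their bound grows exponentially, and they note that it can become vacuous within a few epochs. Their experiments show much more: alignment survives for about a thousand epochs, improves with $C$, and eventually declines.

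> **For how long do CL and NSCL learn the same representation, and what law governs their separation?**

A finite-time stability estimate does not reach this question. A force of size $1/C$ needs time $C$ to have an effect, while Grönwall's inequality controls a nonconvex flow only up to time $\log C$. Moreover, at initialization the other classes exert a random force of size $C^{-1/2}$, far larger than the effect of the labels.

**Our contributions.** We work in the unconstrained features model, with fixed dimension, temperature and class size.

- **Screening.** For InfoNCE, decoupled CL (DCL), NSCL and supervised contrastive learning (SCL), the gradient flow decouples into independent classes (Thm. 1). The error is $C^{-1/2+o(1)}$, uniformly over polynomial horizons. This gives two-sided formulas for CKA and RSA (Cor. 1).
- **The law of separation.** On the time scale $C$, CL is frozen and NSCL runs the self-attention dynamics of Geshkovski et al. (2025) inside each class. We obtain the limiting alignment curve and the order of the separation time (Thm. 2, Cor. 2).
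- **When labels are redundant.** With overlapping augmentations, we give a necessary and sufficient condition for alignment to last throughout polynomial-time training (Thm. 3).

## 2 Related Work

The closest works are the two papers above. The first also proves that NSCL minimizers exhibit neural collapse when $d\ge C-1$, in the unconstrained features model of Mixon et al. (2020). We use the same model, but follow trajectories and take $C\gg d$. The second allows mini-batches, which we do not. It gives a one-sided bound for a surrogate, while we identify the limit of the flow of the embeddings themselves.

Wang and Isola (2020) split InfoNCE into alignment and uniformity terms. HaoChen et al. (2021) and Wang et al. (2022) relate augmentation graphs to the quality of learned features. On the dynamical side, Meng and Wang (2024) derive a high-dimensional limit for a nonlinear contrastive model. Calder and Lee (2025) prove that clusters separate under a spectral condition on the evolving kernel. These works do not compare supervised and self-supervised trajectories.

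Our limiting systems are known from synchronization (Markdahl et al., 2018; Criscitiello et al., 2024) and from models of transformers (Geshkovski et al., 2025). Purely repulsive kernel flows of densities are analyzed by Chizat et al. (2026) and Lin and Rigollet (2026). We need to track individual particles, for a time polynomial in their number, while attraction keeps disturbing their distribution.

The proof borrows three ideas. Mode-by-mode Volterra equations are standard in plasma physics (see Mouhot and Villani, 2011). The ordering argument in Lem. 1(iii) comes from consensus theory (Hendrickx and Tsitsiklis, 2013). Invariance of hemispheres, used in Lem. 6, is classical in synchronization.

## 3 Problem Setup

Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, $d\ge3$, with uniform law $\sigma$, and let $P_x=\mathrm{Id}-xx^\top$. There are $C$ classes with $m\ge2$ augmented views each, and $N=Cm$. View $i$ has a free embedding $z_i\in\mathbb S$, and $z^c\in\mathbb S^m$ collects class $c$. For a temperature $\tau>0$, put $\beta=1/\tau$ and
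$$k(x,x')=e^{\beta\langle x,x'\rangle}\Big/\int e^{\beta\langle x,u\rangle}\sigma(du).$$

An objective is given by two matrices, both block diagonal over classes. The *positive-pair graph* $A$ has symmetric stochastic blocks $A^c$. The *mask* $M$ has identical symmetric $0/1$ blocks with constant row sums. The loss and its gradient flow are
$$\mathcal L(z)=-\frac1N\sum_{i,j}A_{ij}\log\frac{e^{\beta\langle z_i,z_j\rangle}}{\sum_l(1-M_{il})e^{\beta\langle z_i,z_l\rangle}},\qquad \dot z_i=-N\,\mathrm{grad}_{z_i}\mathcal L. \tag{1}$$
The factor $N$ gives each embedding a speed of order one.

InfoNCE masks only the anchor. DCL (Yeh et al., 2022) masks all views of the anchor's image. We call both CL. NSCL has the same $A$ and masks the whole class. SCL (Khosla et al., 2020) masks only the anchor and takes $A^c$ uniform on distinct pairs.

For two runs with cosine-similarity matrices $\Sigma,\Sigma'$ at time $t$, $\mathrm{CKA}_t$ is the Frobenius cosine between the doubly centered matrices (Kornblith et al., 2019). $\mathrm{RSA}_t$ is the Pearson correlation of their off-diagonal entries. The within-class variance of a run is $\mathrm{Var}_t=1-\frac1C\sum_c|\bar z^c(t)|^2$, where the bar denotes the class mean.

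**The isolated flow.** For one class, define
$$\dot y_a=\sum_{b=1}^m(w^A_{ab}+w^M_{ab})P_{y_a}y_b,\qquad w^A_{ab}=2\beta A^c_{ab},\qquad w^M_{ab}=\frac{2\beta}{N}M_{ab}\,k(y_a,y_b). \tag{2}$$
Let $y^c$ be the solution with $y^c(0)=z^c(0)$. No other class appears in (2), and both forces are attractive. For a horizon $T$, set
$$\mathcal E(y)=\sum_{a<b}\big(w^A_{ab}+(1+2\beta)^2w^M_{ab}\big)\big(1-\langle y_a,y_b\rangle\big),\qquad I=\int_0^T\mathcal E(y(t))\,dt .$$

**Assumption 1 (Random initialization).** The pairs $(A^c,z^c(0))$ are i.i.d. Their law may depend on $C$, and it is invariant under applying any $O\in O(d)$ to all of $z^c(0)$.

**Assumption 2 (Integrable energy).** $\mathbb E\min\{e^{22I},C^2\}\le\Lambda$.

Assumption 2 concerns only the $m$-particle flow (2). It is automatic for bounded $T$, and we verify it in each application. The verification uses the *margin* $\omega$ of a set of unit vectors, defined as the distance from the origin to their convex hull.

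## 4 Theory

### 4.1 Decoupling of the Classes

**Theorem 1 (Screening).** *Fix $d,m,\tau,\Lambda$, $p\ge1$ and $\varepsilon>0$. Let $T\le C^p$ and suppose Assumptions 1–2 hold. For all sufficiently large $C$, with probability at least $1-(\Lambda+1)C^{-1/21}$,*
$$\sup_{t\le T}\Big(\frac1N\sum_i|z_i(t)-y_i(t)|^2\Big)^{1/2}\le C^{-1/2+\varepsilon},\qquad \sup_{t\le T}\max_i|z_i(t)-y_i(t)|\le C^{-1/3}.$$

Thus the cumulative effect of the repulsive field over the whole run is essentially no larger than its effect over the first unit of time.

CL and NSCL differ by a same-class repulsion, so one might expect that repulsion to appear in the limit of CL. It does not, because the other classes rearrange to cancel it. NSCL removes the same-class terms from a total force that is already nearly zero, and this leaves the attraction $w^M$.

**Corollary 1 (CKA and RSA).** *Run two objectives from the same initialization. Suppose Assumption 1 holds jointly and Assumption 2 holds for each, with $T\le C^p$. Let $y,y'$ be their isolated flows and $q(t)=\mathbb E\frac1m\sum_a\langle y_a(t),y'_a(t)\rangle$. With probability $1-O(C^{-1/21})$, uniformly in $t\le T$,*
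$$|\mathrm{CKA}_t-q(t)^2|+|\mathrm{RSA}_t-q(t)^2|+\big|\mathrm{Var}_t-1+\mathbb E|\bar y(t)|^2\big|=O(C^{-1/2+\varepsilon}).$$

**Proof idea.** We expand the repulsive field in spherical harmonics. Only $L=O(\log C/\log\log C)$ degrees matter over polynomial times. Each mode is damped by its own field and fed by the motion of the classes, which in turn responds to the past field.

Rotation invariance makes this response diagonal (Lem. 4), so each mode obeys a scalar Volterra equation. The memory term loses one derivative, which costs $e^{O(L)}=C^{o(1)}$. It is integrable in time because an isolated class travels a distance $O(1+I)$ (Lem. 2). Hence the field has time integral $C^{-1/2+o(1)}$.

### 4.2 The Law of Separation

Suppose each class has $n\ge2$ images with $K\ge2$ views each, and $A_{ab}=1/(K-1)$ for distinct views of one image. Initialize the images independently. The $K$ views of an image have a fixed $O(d)$-invariant law with $\mathbb E\,\omega^{-11K}<\infty$.

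This holds for i.i.d. uniform views when $d\ge12K$ (Lem. 6), so $d\ge24$ suffices for two views. It holds for every $d\ge3$ if the views of each image start in a cap of fixed radius below $\pi/2$. There is no constraint relating $n$ and $d$.

Let $x_1(0),\dots,x_n(0)$ be i.i.d. uniform on $\mathbb S$, and run the unnormalized self-attention dynamics
$$\frac{dx_j}{ds}=\frac{2\beta}{n}\sum_{l=1}^nk(x_j,x_l)P_{x_j}x_l. \tag{3}$$
Define $\Psi(s)=\big(\mathbb E\langle x_1(0),x_1(s)\rangle\big)^2$ and $V(s)=1-\mathbb E|\bar x(s)|^2$.

**Theorem 2 (Limiting alignment curve).** *For CL and NSCL with shared initialization, and for every $s_0$,*
$$\sup_{s\le s_0}\big(|\mathrm{CKA}_{sC}-\Psi(s)|+|\mathrm{RSA}_{sC}-\Psi(s)|\big)\to0\quad\text{in probability as }C\to\infty .$$
*For each $s>0$, $\mathrm{Var}_{sC}$ converges in probability to $1-1/n$ under CL and to $V(s)$ under NSCL. The function $\Psi$ is continuous, $\Psi(0)=1$, and $\Psi(s)<1$ for $s>0$. Moreover,*
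$$\sqrt{\Psi(s)}\le n^{-1/2}+\sqrt{V(s)},\qquad \lim_{s\to\infty}V(s)=0 .$$

So NSCL approaches within-class collapse from random initialization, and this collapse is what ends its alignment with CL.

**Corollary 2 (Separation times).** *Fix $\alpha\in(1/n,1)$. There are $0<s_1<s_2$ such that, with probability tending to one, the CL–NSCL CKA first reaches $\alpha$ at a time in $[s_1C,s_2C]$. If the initial law has a density, then with probability tending to one the InfoNCE–SCL CKA reaches $\alpha$ within a time independent of $C$.*

### 4.3 Overlapping Augmentations

Now let all classes share an arbitrary graph $A^c=A_0$, which may depend on $C$. Let $\gamma$ be the second smallest eigenvalue of $\mathrm{Id}-A_0$.

**Theorem 3 (Persistent alignment).** *Run InfoNCE and NSCL from the same i.i.d. uniform embeddings, with $d\ge12(1+2\beta)^2m$. Fix $p\ge1$ and $\varepsilon>0$. With probability $1-O(C^{-1/21})$, for all $t\le C^p$,*
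$$1-\mathrm{CKA}_t=O\Big(\frac{\min\{t,1/\gamma\}^2}{C^2}+C^{-1/2+\varepsilon}\Big),$$
*and both runs have $\mathrm{Var}_t=O\big(1/(\gamma t)+C^{-1/2+\varepsilon}\big)$. The constants do not depend on $A_0$.*

*Conversely, for every $g$ there is $c_g>0$ such that, if $\gamma\le g/C$, then with the same probability $1-\mathrm{CKA}_t\ge c_g$ at some $t\le C$. Hence $\sup_{t\le C^p}(1-\mathrm{CKA}_t)\to0$ in probability if and only if $\gamma C\to\infty$. The same statements hold for RSA.*

Labels are therefore redundant exactly when augmentations merge a class before the attention force has time to act.

## 5 Conclusions, Limitations and Future Work

**Conclusions.** With many classes, contrastive training reduces to synchronization inside each class. This yields, as theorems about the model, three trends that Luthra, Mishra and Galanti observed in ResNets. CL–NSCL alignment lasts longer with more classes, it declines under long training, and it outlasts CL–SCL alignment.

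**Limitations.** We treat free embeddings and full-batch gradient flow, and prove nothing about shared network weights or mini-batch noise. Classes are independent at initialization, and augmentations do not cross classes. The horizon is polynomial, not infinite. The results are asymptotic: the required $C$ grows rapidly with $d$, $m$ and $1/\tau$.

**Future directions.** The natural next steps are to let $d$ and $m$ grow with $C$ and to include an encoder's tangent kernel. Thm. 2 also suggests an experiment: plot alignment against $t/C$ at fixed class size, and test whether the curves coincide.

## A Technical Tools and Proofs

### A.1 Notation and basic facts

We write $\lesssim$ for inequality up to a constant depending on $d,m,\tau,\Lambda,p$, and $c_0,c_1,\dots$ for positive constants of this kind. The symbols $\preceq$ and $\tilde O$ also hide a fixed power of $\log C$. Throughout, $C$ is large. Averages over views and over classes are $\operatorname{avg}_i$ and $\operatorname{avg}_c$.

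**Harmonics.** Put $L=\lceil(p+2)\log C/\log\log C\rceil$. Let $\mathcal Y$ be an $L^2(\sigma)$-orthonormal basis of real spherical harmonics of degrees $1,\dots,L$. For $\varphi$ of degree $\ell$, let $\kappa_\varphi=\ell(\ell+d-2)$. With $\nabla$ the spherical gradient,
$$\int\langle\nabla\varphi,\nabla\psi\rangle\,d\sigma=\kappa_\varphi\mathbf 1\{\varphi=\psi\}.$$
Extend $\varphi$ to the unit ball as a homogeneous polynomial, and $\nabla\varphi$ as $\nabla_{\mathbb R^d}\varphi(x)-\ell\varphi(x)x$. Both $|\mathcal Y|$ and all derivatives of bounded order are polynomial in $L$, hence $\preceq1$. For $y\in\mathbb S^m$, write $\nabla\varphi(y)=(\nabla\varphi(y_a))_a$.

By the Funk–Hecke formula, $k$ has eigenvalue $\lambda_\varphi=\mathsf I_{\ell+d/2-1}(\beta)/\mathsf I_{d/2-1}(\beta)$ on $\varphi$, where $\mathsf I$ is the modified Bessel function. The power series of $\mathsf I$ gives $0<\lambda_\varphi\le(\beta/2)^\ell/\ell!$. Also $\lambda_\varphi\le1$, since $k$ is a probability kernel. By the choice of $L$,
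$$k(x,x')=1+\sum_{\varphi\in\mathcal Y}\lambda_\varphi\varphi(x)\varphi(x')+O(C^{-p-1})\quad\text{in the }C^1\text{ norm}. \tag{4}$$

**One class.** For $y_1,\dots,y_m$ in the unit ball, put $\Delta_{ab}=y_b-y_a$ and $\theta_{ab}=|\Delta_{ab}|^2/2\in[0,2]$. Extend $w^M_{ab}$ off the sphere as a constant times $e^{-\beta\theta_{ab}}$. Let $w_{ab}=w^A_{ab}+w^M_{ab}$, and let $\bar w_{ab}$ be its value at $\theta_{ab}=0$. Then $w_{ab}\asymp\bar w_{ab}\lesssim1$, and the $\theta$-derivatives of $w_{ab}$ of bounded order are $\lesssim\bar w_{ab}$. The flow (2) is $\dot y=\mathsf B(y)$, where
$$\mathsf B_a(y)=\sum_bw_{ab}(\Delta_{ab}+\theta_{ab}y_a).$$
Define
$$\mathcal D(\zeta)=\sum_{a<b}\bar w_{ab}|\zeta_a-\zeta_b|^2,\qquad v(y)=\sum_{a<b}\bar w_{ab}|\Delta_{ab}|,\qquad \mathcal R(y,\delta)=\mathcal D(\delta)+\mathcal E(y)|\delta|^2 .$$
On $\mathbb S^m$ we have $\mathcal E\asymp\mathcal D\lesssim v$ and $|\mathsf B|\lesssim v$.

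A *pair functional of size $\Gamma$* is a sum $G(y)=\sum_{a<b}\bar w_{ab}g_{ab}(y_a,y_b)$. Each $g_{ab}$ must have $C^4$ norm at most $\Gamma$ on the product of two unit balls, and must vanish together with its first derivatives on the diagonal.

### A.2 Estimates for one class

**Lemma 1 (Geometry).** *Let $y,y+\delta\in\mathbb S^m$ and $\zeta\in\mathbb R^{md}$.*

*(i) $\langle\zeta,\mathrm d\mathsf B(y)\zeta\rangle\le-c_1\mathcal D(\zeta)+3\mathcal E(y)|\zeta|^2$.*

*(ii) A pair functional of size $\Gamma$ satisfies $|G(y)|\lesssim\Gamma\mathcal E(y)$, $|\mathrm dG(y)|\lesssim\Gamma v(y)$, and*
$$|G(y+\delta)-G(y)-\mathrm dG(y)\delta|\lesssim\Gamma\mathcal R(y,\delta).$$
*The last bound also holds for $\mathsf B$, with $\Gamma=1$.*

*(iii) $v(y)\lesssim|\mathsf B(y)|+\mathcal E(y)$. If $\dot z=\mathsf B(z)+F$ on $\mathbb S^m$, then on any time interval $\int v(z)\lesssim1+\int(\mathcal E(z)+|F|)$.*

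*Proof.* (i) Fix a pair $\{a,b\}$ and treat its two weights separately. Each satisfies $\partial_\theta w=-\chi w$, with $\chi=0$ for $w^A$ and $\chi=\beta$ for $w^M$. Put $\zeta_\Delta=\zeta_b-\zeta_a$ and $\varrho^2=|\zeta_a|^2+|\zeta_b|^2$. The contribution to the quadratic form is
$$w\Big[-|\zeta_\Delta|^2+\chi\langle\Delta,\zeta_\Delta\rangle^2+\theta\varrho^2+(1-\chi\theta)\langle\Delta,\zeta_\Delta\rangle\big(\langle\zeta_a,y_a\rangle+\langle\zeta_b,y_b\rangle\big)\Big].$$
The second term in the bracket is at most $4\chi\theta\varrho^2$. The last is at most
$$2(1+2\chi)\sqrt\theta\,\varrho|\zeta_\Delta|\le\tfrac12|\zeta_\Delta|^2+2(1+2\chi)^2\theta\varrho^2 .$$
So the bracket is at most $-\frac12|\zeta_\Delta|^2+3(1+2\chi)^2\theta|\zeta|^2$. Sum over pairs.

(ii) Use coordinates $(y_a,\Delta)$ for a pair. Taylor expansion in $\Delta$ shows that $g$, $\partial_{y_a}g$ and $\partial_{y_a}^2g$ are $O(\Gamma|\Delta|^2)$. Likewise $\partial_\Delta g$ and $\partial_{y_a}\partial_\Delta g$ are $O(\Gamma|\Delta|)$. This gives the first two bounds.

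Along the segment from $y$ to $y+\delta$, the pair difference has length at most $|\Delta|+|\delta_b-\delta_a|$. Since $|\delta|\lesssim1$, the Taylor remainder is $\lesssim\Gamma(|\delta_b-\delta_a|^2+|\Delta|^2|\delta|^2)$.

In $\mathsf B$, the terms $w\theta y_a$ form pair functionals. Each term $w\Delta$ depends only on $\Delta$, so its remainder is $\lesssim\bar w|\delta_b-\delta_a|^2$.

(iii) Let $x_a$ be one fixed coordinate of $y_a$, and put $s_a=\sum_b\operatorname{sign}(x_a-x_b)$. If $x_a>x_b$, then $s_a-s_b\ge2$. By symmetry of $w$,
$$\sum_as_a\sum_bw_{ab}(x_b-x_a)\le-2\sum_{a<b}w_{ab}|x_a-x_b|.$$
The inner sum on the left is a coordinate of $\mathsf B_a(y)$ up to $O(\mathcal E(y))$. Summing over coordinates gives the first claim.

For the second, apply the same inequality along $z$. The bounded function $\sum_{a<b}|x_a-x_b|$ has derivative $\sum_as_a\dot x_a$ almost everywhere. Integrate in time and sum over coordinates. ∎

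Let $U(t,s)$ be the propagator of $\dot\zeta=\mathrm d\mathsf B(y(t))\zeta$ along the isolated flow, and put $S=e^{3I}$.

**Lemma 2 (Isolated flow).** *For $0\le s\le t\le T$,*
$$\|U(t,s)\|\le S,\qquad\int_0^Tv(y)\lesssim1+I,\qquad\mathcal E(y(t))\lesssim\frac{1+I}{1+t},\qquad v(y(t))\lesssim\frac{S(1+I)}{1+t}.$$

*Proof.* The first two bounds follow from Lem. 1(i) and (iii).

On $\mathbb S^m$, $\mathsf B$ is minus the gradient of $\mathcal H=\sum_{a<b}\int_0^{\theta_{ab}}w_{ab}(\theta)\,d\theta\asymp\mathcal E$. Since $\mathcal H$ is bounded and nonincreasing, $(1+t)\mathcal H(y(t))\lesssim1+I$. This is the third bound.

Finally, $\dot y(t)=U(t,s)\dot y(s)$, so
$$\tfrac t2|\dot y(t)|^2\le S^2\int_{t/2}^t|\dot y|^2\le S^2\mathcal H(y(t/2)).$$
Together with $|\dot y|\lesssim1$, this gives $|\dot y(t)|\lesssim S(1+I)/(1+t)$. Apply Lem. 1(iii). ∎

**Lemma 3 (Forced flow).** *Let $\dot z=\mathsf B(z)+F$ on $\mathbb S^m$ with $z(0)=y(0)$. For $t_1\le T$, put $\Phi=\int_0^{t_1}|F|$ and $\delta=z-y$. There is $c_0>0$ such that, if $(1+I)S\Phi\le c_0$, then on $[0,t_1]$*
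$$|\delta|\le3S\Phi,\qquad\int\mathcal R(y,\delta)\lesssim(1+I)(S\Phi)^2,\qquad\int v(z)\lesssim1+I .$$

*Proof.* By Lem. 1(i)–(ii),
$$\tfrac12\tfrac d{dt}|\delta|^2\le-c_1\mathcal D(\delta)+3\mathcal E(y)|\delta|^2+c_2|\delta|\mathcal R(y,\delta)+|\delta||F|.$$
As long as $c_2|\delta|\le\min\{c_1/2,\,1/(1+I)\}$, the right side is at most
$$-\tfrac{c_1}2\mathcal D(\delta)+\big(3+\tfrac1{1+I}\big)\mathcal E(y)|\delta|^2+|\delta||F|.$$
Grönwall's inequality then gives $|\delta|\le eS\Phi$. For small $c_0$, the condition therefore holds on all of $[0,t_1]$.

Integrating the same inequality gives the second bound. The third follows from Lem. 1(iii) and $\mathcal E(z)\lesssim\mathcal E(y)+\mathcal D(\delta)$. ∎

### A.3 Symmetry and concentration

By Assumption 2 and Markov's inequality, $\mathbb P(S>C^{1/7})\le\Lambda C^{-22/21}$. In A.3 and A.4 we condition on the event that $S_c\le C^{1/7}$ for every class, which has probability at least $1-\Lambda C^{-1/21}$. Since $I$ is rotation invariant, Assumption 1 still holds after conditioning. In addition, $I\lesssim\log C$ and $\mathbb Ee^{22I}\le2\Lambda$.

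For $\varphi,\psi\in\mathcal Y$, define
$$J_\varphi(y)=-\frac1m\sum_{a<b}w_{ab}\big\langle\nabla\varphi(y_a)-\nabla\varphi(y_b),\,y_a-y_b\big\rangle,$$
$$R_\varphi(y)=\frac{k_*}{mN}\sum_{a<b}M_{ab}\big(1-e^{-\beta\theta_{ab}}\big)\big(\varphi(y_a)+\varphi(y_b)\big),$$
$$Q_{\varphi\psi}(t,s)=\mathrm dJ_\varphi(y(t))\,U(t,s)\,\nabla\psi(y(s)),$$
where $k_*=k(x,x)$. Both $J_\varphi$ and $R_\varphi$ are pair functionals of size $\preceq1$. On $\mathbb S^m$, $J_\varphi(y)=\frac1m\sum_a\langle\nabla\varphi(y_a),\mathsf B_a(y)\rangle$.

**Lemma 4 (Diagonal response).** *We have $\mathbb EJ_\varphi(y(t))=\mathbb ER_\varphi(y(t))=0$, and $\mathbb EQ_{\varphi\psi}=0$ for $\varphi\ne\psi$. If $\varphi$ has degree $\ell$, then for $s\le t\le T$*
$$|\mathbb EQ_{\varphi\varphi}(t,s)|\lesssim\ell^3\,\mathfrak a(t),\qquad\text{where }\ \mathfrak a(t)=\mathbb E[S\,v(y(t))]\ \text{ and }\ \int_0^T\mathfrak a\lesssim1 .$$

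*Proof.* The flow is $O(d)$-equivariant. So the three expectations are invariant linear or bilinear forms on harmonics. Harmonics of different degrees form inequivalent, absolutely irreducible representations, and these are nontrivial for $\ell\ge1$. By Schur's lemma the linear forms vanish. The bilinear form vanishes across degrees and is a multiple of the inner product within each degree.

The vector $U(t,s)\nabla\varphi(y(s))$ is tangent to $\mathbb S^m$ at $y(t)$. Hence
$$|Q_{\varphi\varphi}(t,s)|\le S\,|\operatorname{grad}J_\varphi(y(t))|\,|\nabla\varphi(y(s))|.$$
Write $\mathsf V=\nabla\varphi$. Differentiating $J_\varphi$ gives
$$|\operatorname{grad}J_\varphi(y)|\lesssim\sum_{a<b}\bar w_{ab}\Big[|\mathsf V(y_a)-\mathsf V(y_b)|+|\Delta_{ab}|\big(|\nabla\mathsf V(y_a)|+|\nabla\mathsf V(y_b)|\big)\Big].$$
The components of $\mathsf V$ are polynomials of degree at most $\ell+1$. Therefore $\|\nabla\mathsf V\|_{L^2(\sigma)}\lesssim\ell\|\mathsf V\|_{L^2(\sigma)}\lesssim\ell^2$.

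Rotate the initial condition by an independent Haar matrix $O$. This preserves its law, as well as $S$, $v$ and every $|\Delta_{ab}|$. Integrating $\nabla\mathsf V$ along the geodesic from $y_a$ to $y_b$ gives
$$\|\mathsf V(Oy_a)-\mathsf V(Oy_b)\|_{L^2(dO)}\lesssim\ell^2|\Delta_{ab}|.$$
So $\|\operatorname{grad}J_\varphi(Oy)\|_{L^2(dO)}\lesssim\ell^2v(y)$. Also $\|\nabla\varphi(Oy)\|_{L^2(dO)}\lesssim\ell$. Cauchy–Schwarz in $O$ proves the bound. Finally, $\int\mathfrak a\lesssim\mathbb E[S(1+I)]\lesssim1$ by Lem. 2. ∎

**Lemma 5 (Concentration).** *With probability at least $1-1/C$, $\operatorname{avg}_cS_c^2\lesssim1$, and for all $\varphi,\psi\in\mathcal Y$ and $s\le t\le T$:*

*(a) $|\operatorname{avg}_if(y_i(t))-\int f\,d\sigma|\preceq C^{-1/2}$ for $f\in\{\varphi,\ \varphi\psi,\ \langle\nabla\varphi,\nabla\psi\rangle\}$;*

*(b) $|\operatorname{avg}_cG(y^c(t))|\preceq C^{-1/2}/(1+t)$ for $G\in\{J_\varphi,R_\varphi\}$;*

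*(c) $|\operatorname{avg}_cQ^c_{\varphi\psi}(t,s)-\mathbb EQ_{\varphi\psi}(t,s)|\preceq C^{2/7-1/2}/(1+t)$.*

*Proof.* Each quantity is an average over i.i.d. classes. The mean in (a) is $\int f\,d\sigma$ by invariance, and the mean in (b) is zero by Lem. 4. By Lems. 1–2, the summands in (a), (b) and (c) are respectively $\preceq1$, $\preceq1/(1+t)$ and $\preceq C^{2/7}/(1+t)$.

At fixed times, Hoeffding's inequality gives the claims with failure probability $2e^{-\log^2C}$. The summands are Lipschitz in $(t,s)$ with constant $\preceq C^{1/7}$. A union bound over a grid of mesh $C^{-p-2}$ makes the bounds uniform.

The claim for $S_c^2$ also follows from Hoeffding's inequality, since $S^2\le C^{2/7}$ and $\mathbb ES^2\lesssim1$. ∎

### A.4 Proof of Theorem 1

Work on the event of Lem. 5, and assume without loss of generality that $\varepsilon\le1/50$. Put
$$\rho=C^{-1/2+\varepsilon},\qquad\eta=C^{1/7}\rho,\qquad\text{so that}\quad C^{-1}\le\eta^2\le C^{1/7}\eta^2\le C^{-1/2}.$$

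Along the true flow, let $h(x)=\operatorname{avg}_jk(x,z_j)-1$. The normalized denominator of anchor $i$ is
$$Z_i=\frac1N\sum_j(1-M_{ij})k(z_i,z_j)=Z_*+h(z_i)+r_i,\qquad r_i=\frac1N\sum_jM_{ij}\big(k_*-k(z_i,z_j)\big).$$
Here $Z_*=1-O(1/C)$ does not depend on $i$ or $t$, because $M$ has constant row sums. Also $Z_i\asymp1$, and $0\le r_i\lesssim\min\{1/C,v(z^c)\}$ for $i$ in class $c$.

For $\varphi\in\mathcal Y$, define
$$\mu_\varphi=\operatorname{avg}_i\varphi(z_i),\qquad\nu_\varphi=\operatorname{avg}_ir_i\varphi(z_i)=\operatorname{avg}_cR_\varphi(z^c),$$
$$\xi_\varphi=\mu_\varphi-\frac{\nu_\varphi}{2-\lambda_\varphi},\qquad u_\varphi=\lambda_\varphi(2-\lambda_\varphi)\xi_\varphi,\qquad\Pi=\sum_\varphi u_\varphi\varphi .$$
Let $F^c=\dot z^c-\mathsf B(z^c)$ and $\delta^c=z^c-y^c$. Let $t_1\le T$ be the largest time with
$$\sum_\varphi\int_0^{t_1}|u_\varphi|+\max_c\int_0^{t_1}|F^c|\le\rho. \tag{5}$$
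We will show that the left side is at most $\rho/2$, which forces $t_1=T$. Below, all times lie in $[0,t_1]$, and unmarked integrals are over this interval.

**Step 1: consequences of (5).** Lem. 3 applies to every class and gives
$$|\delta^c|\le3S_c\rho\le3\eta,\qquad\int\mathcal R(y^c,\delta^c)\preceq\eta^2,\qquad\int v(z^c)\preceq1. \tag{6}$$
By Lem. 5(a), for the functions $f$ listed there,
$$\Big|\operatorname{avg}_if(z_i)-\int f\,d\sigma\Big|\preceq\eta. \tag{7}$$
Expand $R_\varphi(z^c)$ around $y^c$ using Lem. 1(ii). With Lem. 2, Lem. 5(b) and (6), this gives $\int|\nu_\varphi|\preceq\eta$.

Put $H=\sum_\varphi\lambda_\varphi|\mu_\varphi|+C^{-p-1}$. We have $\lambda_\varphi|\mu_\varphi|\le|u_\varphi|+|\nu_\varphi|$. So (4), (5) and (7) give
$$\|h\|_{C^1}\preceq H,\qquad H\preceq\eta,\qquad\int H\preceq\eta. \tag{8}$$

**Step 2: the force is a common gradient field.** Write $\nabla_1k(x,x')=\beta k(x,x')P_xx'$. Differentiating (1) and subtracting (2) gives
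$$F_i=-\operatorname{avg}_j\Big(\frac1{Z_i}+\frac1{Z_j}\Big)\nabla_1k(z_i,z_j)+\frac1N\sum_jM_{ij}\Big(\frac1{Z_i}+\frac1{Z_j}-2\Big)\nabla_1k(z_i,z_j).$$
For $i$ in class $c$, the second term is
$$\preceq(H+1/C)\min\{1/C,v(z^c)\}\le(H+v(z^c))/C .$$
In the first term, use $\operatorname{avg}_j\nabla_1k(z_i,z_j)=\nabla h(z_i)$ together with
$$\frac1{Z_j}=\frac1{Z_*}-h(z_j)-r_j+\tilde O\Big(\eta H+\frac{r_j}C\Big),\qquad\frac1{Z_i}+\frac1{Z_*}=2+\tilde O(\eta).$$
The first term then equals
$$-2\nabla h(z_i)+\operatorname{avg}_j\big(h(z_j)+r_j\big)\nabla_1k(z_i,z_j)+\tilde O\big(\eta H+\operatorname{avg}_jr_j/C\big).$$

Now insert (4). By (7), $\operatorname{avg}_jh(z_j)\varphi(z_j)=\lambda_\varphi\mu_\varphi+\tilde O(\eta H+C^{-p-1})$. The main coefficient of $\nabla\varphi(z_i)$ is therefore
$$-2\lambda_\varphi\mu_\varphi+\lambda_\varphi^2\mu_\varphi+\lambda_\varphi\nu_\varphi=-u_\varphi .$$
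Collecting the errors,
$$|F_i+\nabla\Pi(z_i)|\preceq\eta H+\frac{v(z^c)+\operatorname{avg}_{c'}v(z^{c'})}{C}+C^{-p-1}.$$
By (6) and (8),
$$\int|F_i+\nabla\Pi(z_i)|\preceq\eta^2\quad\text{for every }i. \tag{9}$$

**Step 3: linear response.** We have $|\nabla\Pi(z_i)-\nabla\Pi(y_i)|\preceq\eta\sum_\varphi|u_\varphi|$. So Lem. 1(ii), (5), (6) and (9) give
$$\dot\delta^c=\mathrm d\mathsf B(y^c)\delta^c-\nabla\Pi(y^c)+g^c,\qquad\int|g^c|\preceq\eta^2 .$$
By Duhamel's formula and $S_c\eta^2\le C^{-1/2}$,
$$\delta^c(t)=-\sum_\psi\int_0^tu_\psi(s)\,U^c(t,s)\nabla\psi(y^c(s))\,ds+\tilde O(C^{-1/2}). \tag{10}$$

**Step 4: a scalar equation for each mode.** Exactly,
$$\dot\xi_\varphi=\operatorname{avg}_cJ_\varphi(z^c)+\operatorname{avg}_i\langle\nabla\varphi(z_i),F_i\rangle-\frac{\dot\nu_\varphi}{2-\lambda_\varphi}.$$
Call an error *negligible* if the integral of its absolute value is $\preceq C^{-1/2}$. We treat the three terms in reverse order.

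- We have $|\mathrm dR_\varphi|\preceq1/C$ and $\int|\dot z^c|\lesssim\int(v(z^c)+|F^c|)\preceq1$. So $\dot\nu_\varphi$ is negligible.
- By (5), (7) and (9), the middle term is $-\kappa_\varphi u_\varphi$ plus an error with integral $\preceq\eta^2$, which is negligible.
- By Lem. 1(ii), Lem. 5(b) and (6), the first term is $\operatorname{avg}_c\mathrm dJ_\varphi(y^c)\delta^c$ plus a negligible error.

In the last expression, substitute (10). Its remainder contributes negligibly, because $\int|\mathrm dJ_\varphi(y^c)|\preceq\int v(y^c)\preceq1$. What remains is
$$-\sum_\psi\int_0^t\operatorname{avg}_cQ^c_{\varphi\psi}(t,s)\,u_\psi(s)\,ds .$$
By Lem. 5(c) and (5), replacing the average by its expectation gives an error with integral $\preceq C^{2/7-1/2}\rho\le C^{-1/2}$. By Lem. 4, only $\psi=\varphi$ survives. Hence
$$\dot\xi_\varphi(t)=-\kappa_\varphi u_\varphi(t)-\int_0^t\mathbb EQ_{\varphi\varphi}(t,s)\,u_\varphi(s)\,ds+f_\varphi(t), \tag{11}$$
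with $f_\varphi$ negligible. Also $|\xi_\varphi(0)|\preceq C^{-1/2}$, by Lem. 5(a) and $|\nu_\varphi|\preceq1/C$.

**Step 5: closing the estimate.** Let $X_\varphi(t)=\int_0^t|u_\varphi|$, and let $\ell$ be the degree of $\varphi$. Multiply (11) by $\operatorname{sign}\xi_\varphi=\operatorname{sign}u_\varphi$, integrate, and drop $|\xi_\varphi(t)|\ge0$. Lem. 4 gives
$$\kappa_\varphi X_\varphi(t)\le\tilde O(C^{-1/2})+c_3\ell^3\int_0^t\mathfrak a(s)X_\varphi(s)\,ds .$$
The constant $c_3$ contains no logarithmic factor. Since $\kappa_\varphi\ge\ell^2$ and $\int\mathfrak a\lesssim1$, Grönwall's inequality yields
$$X_\varphi(t_1)\preceq e^{c_4L}C^{-1/2}=C^{-1/2+o(1)}.$$
By (9), also $\int|F^c|\preceq\sum_\varphi X_\varphi(t_1)+\eta^2$. So the left side of (5) is at most $C^{-1/2+o(1)}\le\rho/2$, and $t_1=T$.

Now (6) gives $\max_c|\delta^c|\le3\eta\le C^{-1/3}$. It also gives $\operatorname{avg}_c|\delta^c|^2\le9\rho^2\operatorname{avg}_cS_c^2\lesssim\rho^2$. Running the argument with $\varepsilon/2$ absorbs the constant. ∎

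### A.5 Consequences for CKA and RSA

*Proof of Corollary 1.* By invariance, $\mathbb Ey_a=0$, $\mathbb Ey_ay_a^\top=\mathrm{Id}/d$ and $\mathbb E\frac1m\sum_ay_ay_a'^\top=q\,\mathrm{Id}/d$. The first two identities also hold for $y'$.

Hoeffding's inequality on a time grid, as in Lem. 5, shows that the empirical versions of these moments are uniformly within $\tilde O(C^{-1/2})$. The same holds for $\mathbb E|\bar y|^2$. Thm. 1 transfers these estimates to $z,z'$, with error $O(C^{-1/2+\varepsilon})$. This proves the variance claim.

In terms of empirical covariance matrices,
$$\mathrm{CKA}=\frac{\|\mathrm{Cov}(z,z')\|_F^2}{\|\mathrm{Cov}(z,z)\|_F\,\|\mathrm{Cov}(z',z')\|_F}=\frac{q^2/d}{1/d}+O(C^{-1/2+\varepsilon}).$$
For RSA, use $N^{-2}\sum_{i,j}\Sigma_{ij}\Sigma'_{ij}=\|\operatorname{avg}_iz_iz_i'^\top\|_F^2$ and $N^{-2}\sum_{i,j}\Sigma_{ij}=|\operatorname{avg}_iz_i|^2$. Removing the diagonal changes these averages by $O(1/N)$, so the correlation has the same expansion. ∎

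**Lemma 6 (Hemispheres).** *Let $y_1,\dots,y_K\in\mathbb S$ solve $\dot y_a=\sum_bw_{ab}P_{y_a}y_b+F_a$, with symmetric, nonnegative, time-dependent weights and $|F_a|\le f$. If the initial margin is $\omega>0$ and $ft_1\le\omega/2$, then*
$$\int_0^{t_1}\sum_{a<b}w_{ab}\theta_{ab}\,dt\le\frac K2\log\frac1\omega+\frac{Kft_1}{\omega}.$$
*For $K\le d$ independent uniform points, $\mathbb E\,\omega^{-\chi}<\infty$ whenever $\chi<d-K+1$.*

*Proof.* Let $\mathbf e$ be the direction of the point of the initial convex hull nearest to the origin, and put $\pi_a=\langle y_a,\mathbf e\rangle$. Then $\pi_a(0)\ge\omega$, and
$$\dot\pi_a=\sum_bw_{ab}(\pi_b-\pi_a+\theta_{ab}\pi_a)+\langle F_a,\mathbf e\rangle .$$
While it is positive, $\min_a\pi_a$ decreases at rate at most $f$. So it stays at least $\omega/2$. Using $\pi_a/\pi_b+\pi_b/\pi_a\ge2$,
$$\frac d{dt}\sum_a\log\pi_a\ge2\sum_{a<b}w_{ab}\theta_{ab}-\frac{2Kf}\omega .$$
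Integrating and using $\pi_a\le1$ proves the first claim.

Every convex combination has a coefficient at least $1/K$. So $K\omega$ is at least the smallest distance from one point to the span of the others. For uniform points, each such distance is at most $x$ with probability $O(x^{d-K+1})$. ∎

We use the following theorem of Markdahl et al. (2018, Thm. 13), in the form given by Criscitiello et al. (2024, Thm. 1).

**Synchronization theorem.** *Let $d\ge3$, and let $\phi$ be real analytic with $\phi'>0$ and $\phi''\ge0$ on $[-1,1]$. Let symmetric weights $w_{jl}\ge0$ define a connected graph. Then gradient ascent on $\frac12\sum_{j,l}w_{jl}\phi(\langle x_j,x_l\rangle)$ over $\mathbb S^n$ converges to a state with $x_1=\dots=x_n$, from almost every initialization.*

*Proof of Theorem 2.* Let $T=s_0C$; constants may now depend on $s_0$ and the initial law. In (2), the views of one image interact with weight $w=2\beta/(K-1)$. For any mask, the remaining terms are a forcing of size $f=O(1/C)$.

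**Contraction.** Let $\Theta$ be the diameter of the views of one image, and let $Y$ be their sum. For two of these views,
$$\tfrac d{dt}|y_a-y_b|\le-\tfrac w2\langle Y,y_a+y_b\rangle|y_a-y_b|+2f .$$
If $\Theta\le1$, then $\langle Y,y_a+y_b\rangle\ge K$, and $wK/2\ge\beta$. So $\Theta(t_0)\le1$ implies
$$\Theta(t)\le e^{-\beta(t-t_0)}\Theta(t_0)+2f/\beta\qquad(t\ge t_0). \tag{12}$$

**Assumption 2.** Suppose every image $j$ of the class has margin $\omega_j\ge C^{-1/2}$. Apply Lem. 6 with $t_1=C^{1/4}$. The contribution of $w^A$ in image $j$ to $I$, up to time $t_1$, is at most $\frac K2\log(1/\omega_j)+1\lesssim\log C$. Hence $\Theta(t_0)\le1$ for some $t_0\le t_1$. By (12), the later contribution is $O(1)$.

The weights $w^M$ contribute $O(s_0)$ to $I$. Therefore $e^{22I}\lesssim\prod_j\omega_j^{-11K}$, which has finite mean by independence. The excluded event has probability $O(C^{-11K/2})$, so it contributes $o(1)$ to $\mathbb E\min\{e^{22I},C^2\}$.

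**The limit.** Fix an initial condition with positive margins. Let $y^\circ$ solve (2) without $w^M$; it does not depend on $C$. By Lem. 6 and (12) with $f=0$, the views of image $j$ converge under $y^\circ$ to a single point, which we call $x_j(0)$. As functions of the random initial condition, these points are independent, and they are uniform by invariance.

Fix a large $t_0$, and let $o(1)$ refer to $C\to\infty$ followed by $t_0\to\infty$. On $[0,t_0]$, both isolated flows are within $o(1)$ of $y^\circ$. At time $t_0$, all views of image $j$ are therefore within $o(1)$ of $x_j(0)$.

Let $\Theta$ now be the largest image diameter in the class. By (12), $\Theta=o(1)$ on $[t_0,T]$, and $\int_{t_0}^T(\Theta^2+\Theta/C)=o(1)$.

Let $\hat y_j$ be the mean of the views of image $j$. In its velocity, the terms $w^A_{ab}\Delta_{ab}$ cancel, leaving $O(\Theta^2)$ from $w^A$. The mask terms contribute $O(\Theta/C)$ for CL. For NSCL they contribute
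$$\frac1C\cdot\frac{2\beta}n\sum_lk(\hat y_j,\hat y_l)P_{\hat y_j}\hat y_l+O(\Theta/C),$$
with $k$ and $P$ extended smoothly to the ball.

Apply Grönwall's inequality in the variable $s=t/C$. Uniformly on $[t_0,T]$, the views of image $j$ equal $x_j(0)+o(1)$ under CL and $x_j(t/C)+o(1)$ under NSCL. On $[0,t_0]$, both $\langle y_a,y_a'\rangle$ and $\langle x_j(0),x_j(t/C)\rangle$ equal $1+o(1)$.

By dominated convergence, $q(sC)\to\mathbb E\langle x_1(0),x_1(s)\rangle$ uniformly on $[0,s_0]$. For $s>0$, the expected variances converge to $1-\mathbb E|\bar x(0)|^2=1-1/n$ and to $V(s)$. Cor. 1 now gives the stated limits.

**Properties of $\Psi$.** Continuity and $\Psi(0)=1$ are immediate. Suppose $\Psi(s)=1$ for some $s>0$. Then $x(s)=\pm x(0)$ almost surely, with one common sign. The function $\sum_{j,l}k(x_j,x_l)$, which (3) ascends, then has equal values at times $0$ and $s$. So $x(0)$ is a critical point of a nonconstant analytic function, which has probability zero.

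Splitting $x_j(s)$ into $\bar x(s)$ and its deviation gives
$$\sqrt{\Psi(s)}\le\mathbb E|\bar x(0)|+\mathbb E\frac1n\sum_j|x_j(s)-\bar x(s)|\le n^{-1/2}+\sqrt{V(s)}. \tag{13}$$
Finally, $V(s)\to0$ by the synchronization theorem with $\phi(t)=e^{\beta t}$. ∎

*Proof of Corollary 2.* Choose $s_1$ with $\Psi>\alpha$ on $[0,s_1]$, and $s_2$ with $\Psi(s_2)<\alpha$. Thm. 2 gives the first claim.

For InfoNCE and SCL, the isolated flows $y,y'$ do not depend on $C$, and Assumption 2 holds on any fixed horizon. Under InfoNCE the images evolve independently with mean zero, so $\mathbb E|\bar y(t)|^2\le1/n$. Under SCL the class synchronizes almost surely, by the synchronization theorem with $\phi(t)=t$. The splitting in (13) gives $\limsup_{t\to\infty}q(t)^2\le1/n$. Apply Cor. 1 at a fixed time with $q(t)^2<\alpha$. ∎

*Proof of Theorem 3.* Let $y,y'$ be the isolated InfoNCE and NSCL flows, with energy integrals $I,I'$. Apply Lem. 6 to the whole class with $f=0$. Both $e^{22I}$ and $e^{22I'}$ are at most $\omega^{-11m(1+2\beta)^2}$, which has finite mean under our condition on $d$. So Assumption 2 holds for every $T$, uniformly in $A_0$, and Cor. 1 applies.

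**Upper bound.** For real numbers $x_a$ with range $\Omega$,
$$\Omega\sum_{a<b}(A_0)_{ab}|x_a-x_b|\ge\sum_{a<b}(A_0)_{ab}(x_a-x_b)^2\ge\gamma\sum_a(x_a-\bar x)^2\ge\gamma\Omega^2/2 .$$
Applying this to each coordinate gives $\gamma\operatorname{diam}(y')\lesssim v(y')$.

The flow $y'$ is the InfoNCE isolated flow with a forcing of size $O(\operatorname{diam}(y')/C)$. By Lem. 2, the integral of this forcing up to time $t$ satisfies
$$\Phi\lesssim(1+I')\min\{t,1/\gamma\}/C .$$
Lem. 3 gives $|y(t)-y'(t)|\lesssim(1+I)S\Phi$. This bound is trivially true when the smallness condition of that lemma fails. Since $1-q^2\le\frac1m\mathbb E|y-y'|^2$, the moment bounds on $I$ and $I'$ give the alignment estimate.

The class variance of either isolated flow is $\lesssim\mathcal E/\gamma$. Lem. 2 then gives the variance estimate.

**Lower bound.** Constants may now depend on $g$. Take a unit eigenvector of $\mathrm{Id}-A_0$ for $\gamma$, orthogonal to the constants. Its range is at least $m^{-1/2}$, so two consecutive sorted entries differ by at least $m^{-3/2}$. This splits the class into nonempty sets $W,W^c$ with total cross weight at most $m^3\gamma=O(1/C)$.

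Fix orthogonal unit vectors $\mathbf e_1,\mathbf e_2$ and a small $\alpha\in(0,1)$. Consider the event that $W$ starts within $\alpha$ of $\mathbf e_1$, and $W^c$ within $\alpha$ of $\mathbf e_2$. Its probability is positive and independent of $C$.

In both flows, the forces across the cut are $O(1/C)$. The forces within a group do not increase its largest angle from its center $\mathbf e_1$ or $\mathbf e_2$. So both groups stay within $O(\alpha)$ of their centers up to time $\alpha C$. Lem. 6, applied to $W$, gives
$$\int_0^{\alpha C}\sum_{a<b\in W}w_{ab}\theta_{ab}\,dt=O(\alpha).$$

Now differentiate $\sum_{a\in W}\langle y_a,\mathbf e_2\rangle$. The internal terms $w_{ab}\Delta_{ab}$ cancel. The internal terms $w_{ab}\theta_{ab}\langle y_a,\mathbf e_2\rangle$ integrate to $O(\alpha^2)$. Each cross pair contributes $w_{ab}(1+O(\alpha))$, where $w_{ab}=O(1/C)$. This weight is larger under NSCL by $\frac{2\beta}Nk(\mathbf e_1,\mathbf e_2)(1+O(\alpha))$. At time $\alpha C$, therefore,
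$$\sum_{a\in W}\langle y_a'-y_a,\mathbf e_2\rangle=\frac{2\beta\,k(\mathbf e_1,\mathbf e_2)\,|W||W^c|}{m}\,\alpha+O(\alpha^2).$$

Fix $\alpha$ so small that the main term dominates. Since $1-q=\frac1{2m}\mathbb E|y-y'|^2$, we get $q(\alpha C)\le1-2c_g$ for some $c_g\in(0,1/2)$. By continuity, $q(t)=1-2c_g$ at some $t\le C$, and then $1-q(t)^2\ge2c_g$. Cor. 1 gives the converse for CKA and RSA. If $\gamma C$ does not tend to infinity, apply the converse along a subsequence on which it is bounded. ∎
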